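\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\T}{^\intercal}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Variance-Reduced Hamiltonian Monte Carlo with Optimal Cost per Sample\\ for Log-Concave Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced Monte Carlo methods aim to estimate posterior expectations while reading few data points per sample. We determine how few are needed. Let the negative log-posterior on $\R^d$ be a strongly convex sum of $n$ smooth convex terms, with condition number $\kappa$. We give a variance-reduced Hamiltonian sampler that, after a one-time polynomial preprocessing step, uses $\tilde O(\kappa+\sqrt{\kappa d})$ component evaluations per effective sample. We also prove that, if $d$ is at least polylogarithmic, every sampler needs $\tilde\Omega(\min\{n,\kappa+\sqrt{\kappa d}\})$ evaluations per effective sample, however it preprocesses the data. Thus for $n\ge\kappa+\sqrt{\kappa d}$, the minimax mean-squared error of a long run with $T$ evaluations is $\tilde\Theta((\kappa+\sqrt{\kappa d})/T)$. The sampler appends snapshot gradients as extra coordinates where SVRG would subtract them. Its analysis extends stochastic localization from linear functions to the convex terms of the posterior.
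\end{abstract}

\section{Introduction}
Langevin dynamics and Hamiltonian Monte Carlo (HMC) are standard ways to compute expectations under a high-dimensional posterior. With $n$ data points, each exact gradient costs $n$ evaluations. Stochastic gradient versions \citep{WT,CFG} use mini-batches, and Dubey et al.\ \citep{Dubey} reduced the resulting noise with the SVRG and SAGA estimators.

Li, Zhang, Cheng, Zhu and Li \citep{Li} combined these estimators with momentum and bounded the mean-squared error (MSE) of posterior averages. They drew a comparison with convex optimization, where this combination gives the accelerated complexity $\tilde O(n+\sqrt{n\kappa})$ \citep{Katyusha}. Their bounds decay at best like $T^{-4/5}$ in the number of steps, with constants that depend on the solution of a Poisson equation. This leaves a basic question open: \emph{what is the smallest MSE attainable with $T$ component evaluations?} Equivalently, how many data points must be read per effective sample?

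The difficulty is that a sampler never converges to a point. A snapshot is as far from the next independent sample as the mode is, so subtracting its gradient leaves noise whose variance can be of order $\kappa d$ in natural units. Averaging this noise away costs about $\kappa d$ evaluations per sample, and renewing the snapshot costs $n$. We show that the correct cost for tall data is $\kappa+\sqrt{\kappa d}$. For $d\ge\kappa$, this is the accelerated term $\sqrt{n\kappa}$ of optimization with the dimension in place of the data size.

\subsection{Our contribution}
\begin{enumerate}
\item We propose Gram-HMC, a variance-reduced Hamiltonian sampler. After preprocessing, an iteration costs $\tilde O(\kappa+\sqrt{\kappa d})$ component evaluations, and $N$ iterations give MSE $O(1/N)$ for every bounded test function (Theorem~\ref{thm:upper}). No bound on third derivatives and no linear structure is assumed.
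\item The main step shows that a suitably randomized mini-batch of this size leaves a constant fraction of the variance of every test function unexplained (Theorem~\ref{thm:gap}).
\item We prove a lower bound for all randomized samplers, Markovian or not (Theorem~\ref{thm:lower}). For tall data it matches the upper bound in $\kappa$, $d$ and $T$ simultaneously, up to logarithms (Corollary~\ref{cor:minimax}).
\end{enumerate}

\subsection{Related work}
Non-asymptotic guarantees for variance-reduced log-concave sampling were given in \citep{Chatterji,Zou}. For one high-accuracy sample, Lee, Shen and Tian \citep{LST} use $\tilde O(n+\kappa(\sqrt{nd}+d))$ queries. Chen, Chewi, Daskalakis and Rakhlin \citep{CCDR} improved this to $\tilde O(n+\kappa\sqrt{nd})$ and asked for the optimal finite-sum complexity. We answer the long-run version of their question for tall data with convex terms. They also give a bound that does not involve $n$ but is linear in the noise variance, so it is no better than $\kappa d$ in the worst case here. With full gradients, subpolynomial dependence on $d$ is possible \citep{OpenAI,Guo}, but each gradient costs $n$.

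A cost per sample that does not grow with $n$ was called super-efficiency by Bierkens, Fearnhead and Roberts \citep{BFR}. Limits on subsampling are known for restricted classes of Markov chains and control variates \citep{JPS,ZCD}. Our lower bound restricts only the number of queries.

Our construction uses several existing ideas. The mini-batch is the Poisson auxiliary variable of Zhang and De Sa \citep{ZD}, and the Gaussian auxiliary variable is that of the proximal sampler \citep{LST}. The inner dynamics combines the local bouncy particle sampler \citep{BVD} with a harmonic flow, as in \citep{Boomerang}. We analyze it by the hypocoercive method of \citep{DMS,ADNR}. Theorem~\ref{thm:gap} adapts stochastic localization \citep{Eldan,ChenEldan} and Klartag's improved Lichnerowicz inequality \citep{Klartag}. The lower bound uses random half-spaces in the spirit of Nazarov \citep{Nazarov}, a planted model \citep{ACO}, and random Fourier features \citep{RR}.

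\section{Preliminary}
The posterior is $\pi\propto e^{-f}$ on $\R^d$, where $f=\sum_{i=1}^nf_i$ and the prior is shared among the terms.

\begin{assumption}\label{as}
Each $f_i$ is infinitely differentiable with $0\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f\succeq\mu I$. The minimizer of $f$ is given. We write $\kappa=nL/\mu$.
\end{assumption}

A \emph{query} $(i,\theta)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$. A \emph{sampler} makes adaptive queries and returns a probability measure $\hat\pi$, typically the empirical measure of its iterates. It does not see the test function $\phi$. As in \citep{Li}, its error is $\E(\hat\phi-\bar\phi)^2$, where $\hat\phi=\int\phi\,d\hat\pi$ and $\bar\phi=\int\phi\,d\pi$.

Rescale and translate so that $\mu=1$ and the minimizer is $0$. After one pass over the data we may subtract from each $f_i$ its tangent plane at $0$, which leaves $\pi$ unchanged. Then $\|\nabla f_i\|^2\le2(\kappa/n)f_i$ and $\E_\pi f\le\E_\pi\ip{\nabla f,\theta}=d$. Hence
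\begin{equation}\label{eq:energy}
\sum_i\|\nabla f_i\|_{L^2(\pi)}\le\sqrt{2\kappa d}.
\end{equation}

The letters $C,c$ denote absolute constants, and $\tilde O$ hides powers of logarithms. We use the following standard facts. See \citep{BGL} for (F1) and (F2), and \citep{Tropp1,Tropp2} for (F3), whose Poisson versions follow by discretizing time.

\begin{itemize}
\item[(F1)] Let $\nu\propto e^{-U}$ with $\nabla^2U\succeq\alpha I\succ0$, and put $|\nabla h|_U^2=\ip{\nabla h,(\nabla^2U)^{-1}\nabla h}$. Then $\Var_\nu h\le\E_\nu|\nabla h|_U^2$, and consequently $\|h-\E_\nu h\|_{L^k}\le Ck\||\nabla h|_U\|_{L^k}$ for $k\ge2$. A $1$-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-\alpha u^2/2}$. If $\nu'\propto e^{-U'}$, then $\mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\E_{\nu'}\|\nabla U-\nabla U'\|^2$.
\item[(F2)] Let $\nu\propto e^{-U}$ with $U$ smooth and $\nabla^2U\succeq\alpha I$, where $\alpha$ may be negative. Then $C_c^\infty$ is a core for $\Gen=\Delta-\nabla U\cdot\nabla$ in $L^2(\nu)$. On its domain, $\E_\nu(\Gen h)^2\ge\E_\nu\|\nabla^2h\|_F^2+\E_\nu\ip{\nabla h,\nabla^2U\nabla h}$. Also $\|\nabla e^{u\Gen}h\|_\infty^2\le\alpha(e^{2\alpha u}-1)^{-1}\|h\|_\infty^2$.
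\item[(F3)] Consider symmetric $D\times D$ matrices.
(a) If $Y$ is an independent or Poisson sum of positive semidefinite matrices of norm at most $\rho$, then $\E Y\preceq2Y+2\rho uI$ with probability at least $1-De^{-u}$.
(b) If $Y$ is centered Gaussian, then $\|Y\|^2\le2u\|\E Y^2\|$ with probability at least $1-2De^{-u}$.
(c) Let $Y_t$ be a compensated-jump martingale with $Y_0=0$ and jumps of norm at most $\rho$. The probability that $\lambda_{\max}(Y_t)\ge u$ at a time when its predictable quadratic variation has norm at most $v$ is at most $D\exp(-u^2/(2v+\rho u))$.
\end{itemize}

Preprocessing uses a full-gradient sampler.

\begin{theorem}[\citep{AC}]\label{thm:AC}
Under Assumption~\ref{as}, a sample within total variation distance $\epsilon$ of $\pi$ can be drawn with $\kappa\sqrt d\,\mathrm{polylog}(\kappa d/\epsilon)$ evaluations of $f$ and $\nabla f$.
\end{theorem}

\section{Variance Reduction with Gram Snapshots}\label{sec:alg}
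Let $N$ be the number of iterations. Put $M=C_0nd\kappa N$ and $\Lambda=\log M$, where $C_0$ is a large absolute constant. The symbol $\eta$ denotes any quantity bounded by $e^{-c\Lambda^{3/2}}$.

\subsection{Gram-HMC}
Algorithm~\ref{alg:pre} computes sampling weights $w_i$, rescaled terms $g_i$ with $\sum_iw_ig_i=f+\mathrm{const}$, and snapshot vectors $s_i$. In both algorithms, draws from $\pi$ are independent and use Theorem~\ref{thm:AC} with $\epsilon=M^{-6}$.

\begin{algorithm}[!htb]
\caption{Preprocessing}\label{alg:pre}
draw $\theta^0\sim\pi$ and set $a_i=\|\nabla f_i(\theta^0)\|+\kappa\Lambda/n$ for all $i$\;
set $\sigma=\sum_ia_i$, $w_i=a_i/\sigma$ and $g_i=(f_i-f_i(\theta^0))/w_i$\;
draw $\theta^1,\dots,\theta^S\sim\pi$, where $S=\lceil\sigma\Lambda^3\rceil$\;
store $s_i=\big(\sigma,\sqrt{2/S}\,\nabla g_i(\theta^1),\dots,\sqrt{2/S}\,\nabla g_i(\theta^S)\big)\in\R^{1+Sd}$ and $\bar s=\sum_iw_is_i$\;
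\end{algorithm}

The sampler moves an extended position $z=(\theta,q)$ with $q\in\R^{1+Sd}$. Set
\[
b=\sigma\Lambda^{18},\qquad R=\sqrt{b/(2\sigma)},\qquad H_i(z)=g_i(\theta)+R\ip{s_i,q}.
\]
Let $\hat H_i$ be $H_i$ truncated to $[-b/2,b/2]$. Fix a smooth convex function $\omega$ with $\frac12\le\omega'\le4$ and $\omega(u)=-\log(1-u)$ for $|u|\le\frac12$. Put $\xi_i(z)=\nabla_z[\omega(H_i(z)/b)]$. One query gives both $H_i(z)$ and $\xi_i(z)$.

\begin{algorithm}[!htb]
\caption{Gram-HMC}\label{alg:main}
run Algorithm~\ref{alg:pre} and draw $\theta_0\sim\pi$\;
\For{$k=0,\dots,N-1$}{
draw $\theta'\sim\N(\theta_k,I)$, and draw $q$ and a momentum $p$ from standard Gaussians\;
set $z=(\theta_k,q)$ and $z_0=(\theta',R\bar s)$\;
draw $\mathrm{Poisson}(3b/2)$ indices from $w$, keep each index $i$ with probability $(b-\hat H_i(z))/(3b/2)$, and call the resulting multiset $\mathcal I$\;
follow $\dot z=p$, $\dot p=z_0-z$ for time $\tau=\Lambda^{19}$, with independent rate-one clocks that\\
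\quad resample $p$\;
\quad resample the component of $p$ along $\xi_j(z)$ (one clock for each $j\in\mathcal I$)\;
\quad flip that component with probability $\min\{1,\ip{p,\xi_j(z)}_+\}$ (one clock for each $j\in\mathcal I$)\;
let $\theta_{k+1}$ be the first block of $z$\;
}
\Return $\theta_1,\dots,\theta_N$\;
\end{algorithm}

The flow is a rotation and needs no queries. If a query bound in the next theorem is exceeded, the algorithm stops and returns the minimizer. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, Gram-HMC makes $\tilde O(n\kappa\sqrt d\,(\kappa+\sqrt{\kappa d}))$ queries before its first iteration and at most $(\kappa+\sqrt{\kappa d})\Lambda^{39}$ queries in each iteration. For every measurable $\phi$ with $|\phi|\le1$, the average $\hat\phi=\frac1N\sum_{k=1}^N\phi(\theta_k)$ satisfies
\[
\E(\hat\phi-\bar\phi)^2\le\frac{15\,\Var_\pi\phi}{N}+\frac1{N^2}.
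\]
\end{theorem}

\subsection{Convergence analysis}
Let $\F$ be $\R^n$ with the inner product $\ip{a,a'}=\sum_iw_ia_ia_i'$. A kernel $Q_{ij}$ acts on $\F$ by $(Qa)_i=\sum_jw_jQ_{ij}a_j$. Define the Gram kernels
\[
\Gamma_{ij}=\ip{s_i,s_j},\qquad \bar G_{ij}=\E_\pi\ip{\nabla g_i,\nabla g_j}.
\]

\begin{lemma}\label{lm:pre}
With probability at least $1-M^{-3}$, we have $1\le\sigma\le\sqrt{2\kappa d}+2\kappa\Lambda$ and $\bar G\preceq\Gamma+\sigma I$, and for all $i$,
\[
0\preceq\nabla^2g_i\preceq\sigma I,\qquad\E_\pi\|\nabla g_i\|^2\le\sigma^2,\qquad|\E_\pi g_i|\le\sigma\Lambda^9,\qquad\sigma\le\|s_i\|\le3\sigma.
\]
\end{lemma}

Fix such a preprocessing outcome and consider one iteration started at $\theta\sim\pi$. It first draws the observation $O=(\theta',\mathcal I)$ and then approximately resamples $\theta$ given $O$. Progress requires that $O$ not determine any statistic of $\theta$.

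This is the purpose of $q$. Without it, the batch would measure the high-variance linear combinations of the $g_i(\theta)$ accurately, and they would hardly move. The noise $R\ip{s_i,q}$ hides those combinations. The next theorem says that it hides every nonlinear statistic as well.

\begin{theorem}\label{thm:gap}
For every $|\phi|\le1$, we have $\Var\,\E[\phi(\theta)\mid O]\le\frac34\Var_\pi\phi+\eta$.
\end{theorem}

Given $O$, the momentum dynamics mixes in polylogarithmic time.

\begin{lemma}\label{lm:inner}
Let $\theta^+$ be the next iterate. For all $|\phi|,|\phi'|\le1$,
\[
\Big|\E[\phi'(\theta)\phi(\theta^+)]-\E\big[\E[\phi'(\theta)\mid O]\,\E[\phi(\theta)\mid O]\big]\Big|\le\tfrac18\sqrt{\Var_\pi\phi\,\Var_\pi\phi'}+\eta.
\]
\end{lemma}

\section{Lower Bound for All Samplers}
Here $T$ counts all queries, including preprocessing, and $\Lambda=\log(C_0nd\kappa T)$.

\begin{theorem}\label{thm:lower}
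Let $\kappa\ge2$ and $d\ge\Lambda^{60}$, and put $m=\min\{n,\lfloor\max(\kappa,\sqrt{\kappa d})/\Lambda^{30}\rfloor\}$. For every sampler making at most $T$ queries, there are an instance satisfying Assumption~\ref{as} and a smooth test function with $|\phi|\le1$ such that
\[
\E(\hat\phi-\bar\phi)^2\ge c\min\{1,m/T\}.
\]
\end{theorem}

The hard instance is a Gaussian perturbed by many rare soft walls. To place a point correctly, a sampler must query about $m$ components near that point, and queries made elsewhere do not help. The theorem permits $T$ as large as $\exp(d^{c})$, so the cost cannot be amortized over a polynomially long run. Theorems~\ref{thm:upper} and \ref{thm:lower} together give the following.

\begin{corollary}\label{cor:minimax}
Let $\kappa\ge2$, $n\ge\kappa+\sqrt{\kappa d}$, $d\ge\Lambda^{60}$ and $T\ge n\kappa\sqrt d(\kappa+\sqrt{\kappa d})\Lambda^C$. Over samplers with $T$ queries and instances satisfying Assumption~\ref{as},
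\[
\inf_{\mathrm{sampler}}\ \sup_{f_1,\dots,f_n}\ \sup_{|\phi|\le1}\ \E(\hat\phi-\bar\phi)^2=\tilde\Theta\Big(\frac{\kappa+\sqrt{\kappa d}}{T}\Big).
\]
\end{corollary}

When $n\le\max(\kappa,\sqrt{\kappa d})/\Lambda^{30}$, Theorem~\ref{thm:lower} says that each effective sample costs a constant fraction of a pass over the data.

\section{Conclusion}
For tall data with smooth convex terms, the long-run cost per effective sample is $\kappa+\sqrt{\kappa d}$ up to logarithms, and a Hamiltonian method with variance reduction attains it.

The result concerns query complexity. Gram-HMC has large logarithmic factors, stores $nSd$ numbers and uses $O(Sd)$ arithmetic operations per query, so we make no claim about its practical speed. We have not determined the optimal preprocessing cost, the cost of a single sample, or the dependence on $\kappa$ when $n<\kappa+\sqrt{\kappa d}$.

\begin{thebibliography}{99}\small
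\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{Katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{AC} J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. J. ACM, 2024.
\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. Ann. Appl. Probab., 2021.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. Analysis and Geometry of Markov Diffusion Operators. Springer, 2014.
\bibitem{BFR} J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. Ann. Statist., 2019.
\bibitem{Boomerang} J. Bierkens, S. Grazzi, K. Kamatani and G. Roberts. The Boomerang sampler. ICML, 2020.
\bibitem{BVD} A. Bouchard-C\^ot\'e, S. Vollmer and A. Doucet. The bouncy particle sampler. JASA, 2018.
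\bibitem{Chatterji} N. Chatterji, N. Flammarion, Y. Ma, P. Bartlett and M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. ICML, 2018.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CFG} T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. ICML, 2014.
\bibitem{ChenEldan} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. Trans. AMS, 2015.
\bibitem{Dubey} A. Dubey et al. Variance reduction in stochastic gradient Langevin dynamics. NeurIPS, 2016.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
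\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{JPS} J. Johndrow, N. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.
\bibitem{Klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem{Li} Z. Li, T. Zhang, S. Cheng, J. Zhu and J. Li. Stochastic gradient Hamiltonian Monte Carlo with variance reduction for Bayesian inference. arXiv:1803.11159, 2018.
\bibitem{Nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.
\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
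\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
\bibitem{Tropp1} J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
\bibitem{Tropp2} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.
\bibitem{ZCD} R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis--Hastings. NeurIPS, 2020.
\bibitem{ZD} R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS, 2019.
\bibitem{Zou} D. Zou, P. Xu and Q. Gu. Stochastic variance-reduced Hamilton Monte Carlo methods. ICML, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}
Until Appendix~\ref{app:lower}, $M$ and $\Lambda$ are as in Section~\ref{sec:alg}. A quantity is \emph{polynomial} if it is at most $M^C$, and \emph{negligible} if it is at most $e^{-c\Lambda^4}$. Since $C_0$ is large, negligible quantities remain negligible after taking square roots or multiplying by polynomial ones. The same holds for $\eta$. Write $A_i=\nabla^2g_i$ and $A=\nabla^2f=\sum_iw_iA_i\succeq I$.

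\subsection{Proof of Lemma \ref{lm:pre}}
We first record a tail bound. Suppose $\E_\pi\|\nabla h\|^2\le a^2$ and $\nabla^2h\,A^{-1}\nabla^2h\preceq a^2I$. Applying (F1) to $\|\nabla h\|$ and then to $h$ gives $\|\nabla h\|_{L^k}\le Cka$ and $\|h-\E_\pi h\|_{L^k}\le Ck^2a$. Taking $k=\Lambda^4$, we get
\begin{equation}\label{eq:tail}
\|\nabla h\|<a\Lambda^5/4,\qquad|h-\E_\pi h|<a\Lambda^9/4
\end{equation}
outside a set of negligible $\pi$-measure.

Suppose first that the draws are exact. The function $\|\nabla f_i\|$ is $(\kappa/n)$-Lipschitz. So, except with probability $e^{-c\Lambda^2}$, its value at $\theta^0$ is within $\kappa\Lambda/n$ of its $L^2(\pi)$ norm for all $i$. With (\ref{eq:energy}), this gives the bounds on $\sigma$ and on $\E_\pi\|\nabla g_i\|^2$. By definition, $A_i\preceq(\sigma/\Lambda)I$. Applying (\ref{eq:tail}) to $f_i$ with $a=\max\{\|\nabla f_i\|_{L^2},\kappa/n\}\le a_i$ bounds $|\E_\pi g_i|$.

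Condition on $\theta^0$. The event $\max_i\|\nabla g_i(\theta)\|\le2\sigma$ fails with $\pi$-probability at most $e^{-c\Lambda^2}$. When it holds at every snapshot, $\|s_i\|\le3\sigma$. On this event the kernel $\ip{\nabla g_i(\theta),\nabla g_j(\theta)}$ has norm at most $4\sigma^2$, and restricting it to the event changes its mean by less than $1/2$. Thus (F3a), with $\rho=4\sigma^2/S$ and $u=\Lambda^2$, gives $\bar G\preceq\Gamma+\sigma I$. Finally $S\le M^2$, so inexact draws add at most $2M^{-4}$ to the failure probability. \qed

\subsection{An approximate Lichnerowicz inequality}
We need a version of Klartag's argument \citep{Klartag} in which convexity may fail on a small set. Write $\mathcal E(h)=\E_\nu\|\nabla h\|^2$.

\begin{lemma}\label{lm:lich}
Let $\nu\propto e^{-J}$, with $J$ smooth, on a Euclidean space of dimension at most $B$, where $B\ge2$. Let $\delta\ge e^{-B}$ and $s\ge1/B$. Suppose that:
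\begin{itemize}
\item[(i)] $\nabla^2J\succeq-BI$ everywhere, and $\nabla^2J\succeq sI$ outside a set of measure $\delta$;
\item[(ii)] $\Cov(\nu)\preceq5I$;
\item[(iii)] $\Var_\nu h\le B\mathcal E(h)+\delta\|\nabla h\|_\infty^2$ for Lipschitz $h$.
\end{itemize}
Then for each integer $\ell\ge0$ with $12\ell^2s\le1$ and each $h\in H^1(\nu)$,
\[
\tfrac12\ell s\,\Var_\nu h\le\mathcal E(h)+B^{C\ell}\delta\|h\|_\infty^2.
\]
\end{lemma}

\noindent\emph{Proof.} The case $\ell=0$ is trivial. Assume the case $\ell-1$, with coefficient $a=(\ell-1)s/2$ and error $\epsilon\ge\delta$. Let $|h|\le1$, $h_u=e^{u\Gen}h$ and $E(u)=\mathcal E(h_u)$. For $u\ge u_0=1/B$, (F2) gives $\|\nabla h_u\|_\infty^2\le2B$. Use (F2) and (i), and then apply the induction hypothesis to each partial derivative of $h_u$:
\[
\E_\nu(\Gen h_u)^2\ge\E_\nu\|\nabla^2h_u\|_F^2+sE-4B^2\delta\ge(a+s)E-a\|\E_\nu\nabla h_u\|^2-6B^2\epsilon.
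\]
Integration by parts against linear functions and (ii) give $\|\E_\nu\nabla h_u\|^2\le5\E_\nu(\Gen h_u)^2$. Since $E'=-2\E_\nu(\Gen h_u)^2$,
\begin{equation}\label{eq:ode}
-E'/2\ge a_1E-6B^2\epsilon,\qquad a_1=\frac{a+s}{1+5a}\ge\frac s2.
\end{equation}
At $u_1=u_0+B^2$ this yields $E(u_1)\le B^C\epsilon$, so $\Var_\nu h_{u_1}\le B^C\epsilon$ by (iii). Integrate (\ref{eq:ode}) over $[u_0,u_1]$, using $(\Var_\nu h_u)'=-2E$, to obtain $a_1\Var_\nu h_{u_0}\le\mathcal E(h)+B^C\epsilon$. Also $\Var_\nu h\le\Var_\nu h_{u_0}+\mathcal E(h)$. The claim therefore holds with error $B^C\epsilon$ and coefficient
\[
\frac{a_1}{1+a_1}=\frac{a+s}{1+6a+s}\ge a+s-6(a+s)^2\ge a+\frac s2,
\]
where the last step uses $a+s\le\ell s$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}
We analyze an auxiliary observation of whitened terms and then compare it with $O$.

\paragraph{Step 1: whitening.}
Let $P=I-(I+\Gamma/\sigma)^{-1/2}$ and $r(\theta)=(I-P)(g(\theta)-\E_\pi g)\in\F$. By (F1), $\Cov_\pi(g)\preceq\bar G$, so $\Cov_\pi(r)\preceq\sigma I$. Functional calculus gives $0\preceq P\preceq I$, $P\preceq\Gamma/\sigma$ and $P(\Gamma+\sigma I)P\preceq\Gamma$. Hence
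\begin{equation}\label{eq:P}
|P_{ij}|\le9\sigma,\qquad\sum_jw_jP_{ij}^2\le9\sigma,\qquad\E_\pi\|\nabla(Pg)_i\|^2=(P\bar GP)_{ii}\le9\sigma^2.
\end{equation}
The Hessian $X=\sum_jw_jP_{ij}A_j$ of $(Pg)_i$ satisfies $XA^{-1}X\preceq\sum_jw_jP_{ij}^2A_j\preceq9\sigma^2I$. The first inequality is the Schur complement condition for
\[
\sum_jw_j\begin{pmatrix}1&P_{ij}\\P_{ij}&P_{ij}^2\end{pmatrix}\otimes A_j\succeq0.
\]
By (\ref{eq:tail}), outside a set of negligible $\pi$-measure,
\begin{equation}\label{eq:good1}
|r_i|<\sigma\Lambda^9\quad\text{and}\quad\|\nabla r_i\|<\sigma\Lambda^5\quad\text{for all }i.
\end{equation}

Let $\hat r_i$ be $r_i$ truncated to $[-\sigma\Lambda^9,\sigma\Lambda^9]$. Put $\beta=\sigma\Lambda^{11}$ and $t_*=\Lambda^{-6}$. Given $\theta\sim\pi$, let each label $i$ arrive at Poisson rate $w_i(\beta-\hat r_i(\theta))$. If $i_1,\dots,i_k$ have arrived by time $t$, the posterior $\pi_t$ has potential
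\[
U_t=f-t\sum_iw_i\hat r_i-\sum_{j=1}^k\log(\beta-\hat r_{i_j}).
\]
Write $\tilde r=\hat r-\E_{\pi_t}\hat r$ and $\Sigma_t=\Cov_{\pi_t}(\hat r)$. In Steps 2 and 3 we fix $t\in[\beta^{-2},t_*]$.

\paragraph{Step 2: a log-concave approximation of $\pi_t$.}
For $\gamma\in\R^k$, define $e_l(\gamma)=\sum_j\gamma_jP_{i_jl}-t\sum_iw_iP_{il}$ and
\[
F_\gamma=f-t\sum_iw_ir_i+\sum_j\gamma_jr_{i_j}=(1-t)f+\sum_j\gamma_jg_{i_j}-\sum_lw_le_l(\gamma)g_l+\mathrm{const}.
\]
If $\gamma\ge0$ and all $|e_l(\gamma)|\le1/4$, then $\nabla^2F_\gamma\succeq A/2$. Set $\gamma_j(\theta)=1/(\beta-r_{i_j}(\theta))$. Call $\theta$ \emph{good} for the labels if (\ref{eq:good1}) holds, $k\le\beta$, all $|e_l(\gamma(\theta))|<1/8$, and
\begin{equation}\label{eq:good2}
\frac t\beta\sum_iw_i\nabla r_i\nabla r_i\T\preceq\frac4{\beta^2}\sum_j\nabla r_{i_j}\nabla r_{i_j}\T+I.
\end{equation}
The true $\theta$ is good except with negligible probability. Indeed, condition on a $\theta$ satisfying (\ref{eq:good1}). Then $e_l(\gamma(\theta))$ is a centered Poisson sum. By (\ref{eq:P}), its variance and jumps are at most $18\sigma/\beta$, so Bernstein's inequality applies. Inequality (\ref{eq:good2}) follows from (F3a) with $\rho=\Lambda^{-12}$ and $u=\Lambda^4$. The bound on $k$ is a Poisson tail bound. By Cauchy--Schwarz and Markov's inequality, $\E_{\pi_t}[(1+\|\theta\|^2)1_{\text{not good}}]$ is negligible for all but a negligible set of label sequences. Fix such a sequence.

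Choose a smooth convex $\Phi$ on $(-\frac14,\frac14)$ that vanishes on $[-\frac18,\frac18]$ and tends to infinity at the endpoints. Extend it by $+\infty$ and define
\[
\tilde U(\theta)=\max_{\gamma>0}\Big\{F_\gamma(\theta)+\sum_j\big(\log\gamma_j-\beta\gamma_j-\Phi(\beta\gamma_j-1)\big)-\sum_l\Phi(e_l(\gamma))\Big\}.
\]
The domain of the maximization is nonempty because a good point exists. The objective is strongly concave in $\gamma$ and its maximizer is interior, so $\tilde U$ is smooth. As a maximum of shifted functions $F_\gamma$, it satisfies $\nabla^2\tilde U\succeq A/2$.

Near a good point the maximizer is $\gamma(\theta)$. There $\tilde U=U_t-k$ and
\begin{equation}\label{eq:hess}
\nabla^2\tilde U\succeq\frac A2+\frac1{2\beta^2}\sum_j\nabla r_{i_j}\nabla r_{i_j}\T.
\end{equation}
Since $\nabla g_i(0)=0$, both $\nabla\tilde U$ and $\nabla U_t$ have norm at most $M^C\|\theta\|$. By (F1) and Pinsker's inequality, $\pi_t$ is within negligible total variation distance of the $\frac12$-strongly log-concave measure $\tilde\pi\propto e^{-\tilde U}$. The mode of $\tilde\pi$ is $0$, so its moments of fixed order are polynomial. It follows that the moments up to order four of $r$ under $\tilde\pi$ and of $\hat r$ under $\pi_t$ differ negligibly.

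\paragraph{Step 3: quadratic forms.}
We claim that, for these label sequences, $\Sigma_t\preceq\beta I$ implies
\begin{equation}\label{eq:quad}
\Var_{\pi_t}\ip{\tilde r,Q\tilde r}\le\frac{C\beta^2}{\Lambda^{5/2}t}\qquad\text{for all self-adjoint $Q$ on $\F$ with }\|Q\|_F\le1.
\end{equation}
Let $\zeta$ be a smooth convex radial function on $\F$, equal to $\|y\|^2/2$ for $\|y\|\le M$, with $\|\nabla\zeta\|\le2M$. Draw $Z$ with density proportional to $e^{-\zeta}$. Its law and covariance differ negligibly from those of a standard Gaussian. Independently draw $\theta\sim\tilde\pi$, and let $\nu$ be the law of $(\theta,Y)$, where $Y=r(\theta)/\sqrt\beta+Z$. Its potential is $J=\tilde U(\theta)+\zeta(y-r(\theta)/\sqrt\beta)$.

We check the hypotheses of Lemma~\ref{lm:lich} with polynomial $B$, negligible $\delta$ and $s=t/16$. In a direction $(v,y)$, put $y_i'=\ip{\nabla r_i,v}/\sqrt\beta$. The Hessian form of $J$ is
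\[
v\T\nabla^2\tilde Uv-\beta^{-1/2}\sum_iw_i\big((I-P)\nabla\zeta(Z)\big)_i\,v\T A_iv+\ip{y-y',\nabla^2\zeta(Z)(y-y')}.
\]
It is at least $-M^C\|v\|^2$ everywhere. By convexity of the $g_i$, the matrices $\tilde A_i=A^{-1/2}A_iA^{-1/2}$ satisfy
\[
\sum_iw_i\tilde A_i^2\preceq\sigma\sum_iw_i\tilde A_i=\sigma I.
\]
Since $I-P$ is a contraction, (F3b) shows that, except with negligible probability, the middle term is at least $-v\T Av/4$ for all $v$. If in addition $\theta$ is good and $\|Z\|<M$, then (\ref{eq:good2}) and (\ref{eq:hess}) bound the form below by
\[
\tfrac18\|v\|^2+\tfrac t8\|y'\|^2+\|y-y'\|^2\ge\tfrac t{16}(\|v\|^2+\|y\|^2).
\]
This proves (i). Condition (ii) follows from $\Cov(\theta)\preceq2I$ and $\Cov(Y)\preceq3I$. The log-concave pair $(\theta,Z)$ has polynomial second moment, and hence polynomial Poincar\'e constant. The chain rule gives $\Var_\nu h\le M^C\E_\nu[(1+\|\theta\|^2)\|\nabla h\|^2]$, and splitting at $\|\theta\|=M$ proves (iii).

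Apply the lemma with $\ell=\lceil\Lambda^{5/2}\rceil$ to $h=\ip{Y-\E Y,Q(Y-\E Y)}$, truncated at a polynomial level. Both the truncation error and $B^{C\ell}\delta$ are negligible. Since $\mathcal E(h)\le12$, we obtain $\Var_\nu h\le C/(\ell t)$. Conditioning on $\theta$ reduces variance, and $\E[h\mid\theta]$ equals $\ip{r-\E r,Q(r-\E r)}/\beta$ plus a constant. The moment comparison of Step 2 now gives (\ref{eq:quad}).

\paragraph{Step 4: the covariance stays small.}
Let $\tilde N_i$ be the count of label $i$, compensated in the filtration of the labels. Put $\beta_i=\beta-\E_{\pi_t}\hat r_i\ge\beta/2$. Bayes' rule gives, with coefficients evaluated at $t-$,
\begin{equation}\label{eq:filter}
d\,\E_{\pi_t}h=-\sum_i\beta_i^{-1}\Cov_{\pi_t}(h,\hat r_i)\,d\tilde N_i.
\end{equation}
Apply this to the first and second moments of $\hat r$. The quadratic variation of the mean enters $\Sigma_t$ with a negative sign. Thus $\Sigma_t\preceq\Sigma_0+\mathcal M_t$, where
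\[
d\mathcal M_t=-\sum_i\beta_i^{-1}X_i\,d\tilde N_i,\qquad X_i=\E_{\pi_t}[\tilde r_i\,\tilde r\otimes\tilde r].
\]
Stop when $\|\Sigma_t\|$ first exceeds $\beta$. Up to that time, the jumps of $\mathcal M$ have norm at most $4\sigma\Lambda^9=4\beta/\Lambda^2$. Its predictable quadratic variation has rate $\sum_iw_iX_i^2/\beta_i$, whose norm is always at most $C\beta^3$. For a unit vector $a$, duality and Cauchy--Schwarz give
\[
\sum_iw_i\|X_ia\|^2=\big\|\E_{\pi_t}[\ip{a,\tilde r}\,\tilde r\otimes\tilde r]\big\|_F^2\le\beta\sup_{\|Q\|_F\le1}\Var_{\pi_t}\ip{\tilde r,Q\tilde r}.
\]
So for each $t\ge\beta^{-2}$, (\ref{eq:quad}) bounds the rate by $C\beta^2/(\Lambda^{5/2}t)$ outside a negligible event. By Fubini's theorem and Markov's inequality, the quadratic variation up to $t_*$ is at most $C\beta^2\Lambda^{-3/2}$, except with negligible probability. As $\Sigma_0\preceq2\sigma I$, (F3c) shows that the stopping time occurs by $t_*$ with probability at most $\eta$.

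By (\ref{eq:filter}),
\[
\frac d{dt}\E(\E_{\pi_t}\phi)^2\le\frac2\beta\E[\|\Sigma_t\|\Var_{\pi_t}\phi]\le2\Var_\pi\phi+\eta.
\]
Hence
\begin{equation}\label{eq:retain}
\E\Var_{\pi_{t_*}}\phi\ge(1-2t_*)\Var_\pi\phi-\eta.
\end{equation}

\paragraph{Step 5: comparison of observations.}
For an observation $O'$, write $V(O')=\E\Var(\phi(\theta)\mid O',\theta')$. This is a least mean-squared prediction error, so it is $4$-Lipschitz in the total variation distance of the joint law.

Let $h$ be an $\F$-valued signal with $|h_i|\le a/2$. Let $\mathsf N_t(h,a)$ denote labels arriving at rates $w_i(a-h_i)$ up to time $t$. Let $\mathsf G_s(h)=sh+W_s$, where $W$ is a Brownian motion in $\F$. Put $V(t,s)=V(\mathsf N_t,\mathsf G_s)$. Equation (\ref{eq:filter}) and its Gaussian counterpart give the continuous derivatives
\[
-\partial_tV=\E\sum_i\frac{w_i\Cov_{t,s}(\phi,h_i)^2}{a-\E_{t,s}h_i},\qquad-\partial_sV=\E\sum_iw_i\Cov_{t,s}(\phi,h_i)^2,
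\]
where the subscripts denote conditioning on $\mathsf N_t,\mathsf G_s,\theta'$. The denominators lie in $[a/2,3a/2]$. Differentiating along line segments in the $(t,s)$ plane gives
\begin{equation}\label{eq:compare}
V(\mathsf G_{2t/a}(h))\le V(\mathsf N_t(h,a))\le V(\mathsf G_{2t/(3a)}(h)).
\end{equation}

The batch $\mathcal I$ is $\mathsf N_1(\hat H,b)$. Except with negligible probability, $\hat H=H$ and $\hat r=r$. The observation $\mathsf G_{2/b}(H)$ amounts to $g(\theta)$ plus Gaussian noise with covariance $R^2\Gamma+\frac b2I=R^2(\Gamma+\sigma I)$. Multiplying by $I-P$ shows that it is equivalent to $\mathsf G_{2/b}(r)$. Since $2/b\le2t_*/(3\beta)$, two uses of (\ref{eq:compare}) give
\[
V(\mathcal I)\ge V(\mathsf N_{t_*}(\hat r,\beta))-\eta.
\]

It remains to account for $\theta'$. Under a $\frac12$-strongly log-concave prior, observing $\theta$ with Gaussian precision $s$ leaves posterior covariance at most $(s+\frac12)^{-1}I$. By the Gaussian derivative formula, the expected conditional variance of $\phi$ decays at relative rate at most $(s+\frac12)^{-1}$. At least one third of it remains at $s=1$. By Step 2 and (\ref{eq:retain}),
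\[
V(\mathcal I)\ge\tfrac13(1-2t_*)\Var_\pi\phi-\eta\ge\tfrac14\Var_\pi\phi-\eta.
\]
The law of total variance finishes the proof. \qed

\subsection{Proof of Lemma \ref{lm:inner}}
\paragraph{The conditional law.}
Given $O$, the potential of $z=(\theta,q)$ is
\[
f(\theta)+\tfrac12\|\theta-\theta'\|^2+\tfrac12\|q\|^2-\sum_iw_i\hat H_i-\sum_{j\in\mathcal I}\log(b-\hat H_j).
\]
Call $z$ \emph{regular} if $|H_i|<b/2$ and $\|\nabla g_i\|<\sigma\Lambda^5$ for all $i$. By (\ref{eq:tail}) and Lemma~\ref{lm:pre}, this fails with negligible probability. Since $\sum_iw_iH_i=f+R\ip{\bar s,q}+\mathrm{const}$, the potential on the regular set equals, up to a constant,
\[
U(z)=\tfrac12\|z-z_0\|^2+\sum_{j\in\mathcal I}\omega(H_j(z)/b).
\]
This function is $1$-strongly convex. Let $\nu\propto e^{-U}$. We argue with (F1) as in Step 2 above. Outside a negligible set of $O$, we have $|\mathcal I|\le2b$, the measure $\nu$ has polynomial moments and is negligibly close to the conditional law, and the irregular set has negligible $\nu$-measure. We may therefore start from $z\sim\nu$.

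Everywhere $\|\xi_j\|\ge R\sigma/(2b)=1/(4R)$. At regular points, $\|\xi_j\|\le C\Lambda^{-9}$, and $\omega''=(\omega')^2$ gives
\begin{equation}\label{eq:innerhess}
\nabla^2U\succeq I+\sum_{j\in\mathcal I}\xi_j\xi_j\T.
\end{equation}

Consider the ideal process in which the flip rates are $\ip{p,\xi_j}_+$, without the cap at one. It preserves $\nu\otimes\N(0,I)$, by the usual cancellation between transport and reflections \citep{BVD,Boomerang}. It does not explode, since $\|z-z_0\|^2+\|p\|^2$ is conserved between resamplings. In stationarity, the expected number of flips missed by the algorithm is at most $\tau\sum_j\E(\ip{p,\xi_j}-1)_+$, which is negligible. So it suffices to analyze the ideal process.

\paragraph{Hypocoercivity.}
Norms and inner products of functions are now taken in $L^2(\nu\otimes\N(0,I))$. Let $\Pi$ average over $p$, and let $\Pi_j$ average over the coordinate $p_j=\ip{p,\xi_j}/\|\xi_j\|$. The generator $\mathcal A$ is the generator of a contraction semigroup plus the bounded operator $(\Pi-I)+\sum_j(\Pi_j-I)$.

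Evolve $F_0=\phi'-\E_\nu\phi'$ by the adjoint semigroup. Then $|F_t|\le2$, the norm $\|F_t\|$ is nonincreasing, and
\begin{equation}\label{eq:diss}
\int_0^\tau D_t\,dt\le\tfrac12\|F_0\|^2,\qquad D_t=\|(I-\Pi)F_t\|^2+\sum_j\|(I-\Pi_j)F_t\|^2.
\end{equation}
Put $\rho_t=\Pi F_t$, $u_t=\nabla(-\Gen)^{-1}\rho_t$ and $e_j=\xi_j\cdot u_t$, where $\Gen=\Delta-\nabla U\cdot\nabla$. By (F2) with $\alpha=1$, we have $\|u_t\|_\infty\le C$ and $\|\nabla u_t\|^2+\|u_t\|^2\le\|\rho_t\|^2$. Using (\ref{eq:innerhess}) as well, $\sum_j\|e_j\|^2\le\|\rho_t\|^2+\delta$ with $\delta$ negligible. A direct calculation gives
\begin{equation}\label{eq:gen}
\mathcal A(p\cdot u_t)=-\rho_t+\big(p\T\nabla u_t\,p-\mathrm{div}\,u_t-p\cdot u_t\big)-\sum_je_j\Big(2(p_j)_+^2-1+\frac{p_j}{\|\xi_j\|}\Big).
\end{equation}
The middle term lies in the kernel of $\Pi$ and has norm at most $C\|\rho_t\|$. The $j$th summand lies in the kernel of $\Pi_j$ and has norm at most $CR\|e_j\|$.

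Let $v_t=\Pi(pF_t)$, so that $\|v_t\|^2\le D_t$. Testing the evolution against functions of $z$ shows that $\partial_tu_t$ is the orthogonal projection of $v_t$ onto gradient fields. We may also test it against $p\cdot u_t$. To see this, approximate $(-\Gen)^{-1}\rho_t$ by $C_c^\infty$ functions in the graph norm. The terms of (\ref{eq:gen}) then converge in $L^1$, and $F$ is bounded. Therefore
\[
\frac d{dt}\ip{v_t,u_t}\le-\|\rho_t\|^2+CR\sqrt{(\|\rho_t\|^2+\delta)D_t}+D_t\le-\tfrac12\|\rho_t\|^2+CR^2D_t+\delta.
\]
We have $|\ip{v_t,u_t}|\le\|F_0\|^2$ and $\|F_\tau\|^2\le\|F_t\|^2\le\|\rho_t\|^2+D_t$. Integrating and using (\ref{eq:diss}) gives
\[
\|F_\tau\|^2\le CR^2\tau^{-1}\|F_0\|^2+2\delta\le\tfrac1{64}\Var_\nu\phi'+2\delta.
\]
Given $O$, the covariance of $\phi'(\theta)$ and $\phi(\theta^+)$ is $\ip{F_\tau,\phi-\E_\nu\phi}$. Apply Cauchy--Schwarz, first given $O$ and then over $O$. Since $\E\Var_\nu\phi\le\Var_\pi\phi+\eta$, and likewise for $\phi'$, the lemma follows. \qed

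\subsection{Proof of Theorem \ref{thm:upper}}
Before the first iteration we draw $S+2$ samples and make $O(S)$ passes over the data. An iteration makes $O(b\tau)=O(\sigma\Lambda^{37})$ queries, except with negligible probability. These are the stated costs.

Fix a preprocessing outcome as in Lemma~\ref{lm:pre}, and let $\mathsf K$ be the transition kernel. Theorem~\ref{thm:gap} and Lemma~\ref{lm:inner} give, for $|\phi|,|\phi'|\le1$,
\[
|\E_\pi[\phi'\,\mathsf K\phi]-\E_\pi\phi'\,\E_\pi\phi|\le\tfrac78\sqrt{\Var_\pi\phi\,\Var_\pi\phi'}+\eta.
\]
Taking $\phi'=1$ shows that $\pi\mathsf K$ is within total variation distance $\eta$ of $\pi$. Since $N\le M$, the same holds for the law of every iterate. Taking $\phi'=\mathsf K\phi$ gives $\sqrt{\Var_\pi\mathsf K\phi}\le\frac78\sqrt{\Var_\pi\phi}+\eta$. Iterating, for $0\le k\le l\le N$,
\[
\E[(\phi(\theta_k)-\bar\phi)(\phi(\theta_l)-\bar\phi)]\le(7/8)^{l-k}\Var_\pi\phi+\eta.
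\]
Summation bounds the MSE by $15\Var_\pi\phi/N+\eta$. Failed preprocessing and early stopping add at most $4M^{-3}+\eta$. The error terms total less than $N^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $t=\Lambda^2$, $\rho=\sqrt d/\Lambda$ and $R_k=\sqrt d(1+k/t^2)$. Here $o(1)$ is uniform as $\Lambda\to\infty$, so it is as small as needed when $C_0$ is large. Choose a wall strength $s$ and a wall density $\lambda$ by
\[
(s,\lambda)=\begin{cases}\big(\min\{1,\kappa/(mt^{14})\},\ t/s^2\big)&\text{if }\kappa\le d,\\(t,\ t/m)&\text{if }\kappa>d.\end{cases}
\]
Let $\epsilon=\min\{s,1\}$. In both cases $m\ge1$ and
\begin{equation}\label{eq:par}
sm\le\kappa/t^{14},\qquad m\lambda s\le d/t^5,\qquad\lambda\le d,\qquad\epsilon^2m\lambda\ge t.
\end{equation}

\paragraph{Step 1: the instance.}
Define the half-spaces $H(\theta)=\{z:\ip{z,\theta}\ge t\}$ and $H^+(\theta)=\{z:\ip{z,\theta}\ge t+1/t\}$. Let $\nu=K\cdot\N(0,I/d)$, where $K$ is chosen so that $\lambda(\theta):=\nu(H^+(\theta))$ equals $\lambda$ when $\|\theta\|=R_{-1}$. Gaussian tail estimates give $K\asymp\lambda te^{t^2/2}$ and
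\begin{equation}\label{eq:cap}
\int_{H(\theta)}\big(1+t^2(\ip{z,\theta}-t)^2\big)d\nu\le C\lambda\qquad\text{for }\|\theta\|\le R_3.
\end{equation}
Since $H(\theta)\cap H(y)\subseteq H((\theta+y)/2)$, they also give
\begin{equation}\label{eq:overlap}
\nu(H(\theta)\cap H(y))\le\lambda e^{-\Lambda^2/10}\qquad\text{whenever }\|\theta+y\|^2\le4R_3^2-\rho^2.
\end{equation}

Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes with intensity $\nu$. Fix a smooth $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[\frac14,\infty)$. Put
\[
u_j(\theta)=t^{-2}\sum_{z\in\Pi_j}\psi\big(t(\ip{z,\theta}-t)\big).
\]
With probability $1-o(1)$, the following three statements hold for all $j$.
\begin{itemize}
\item We have $|\Pi_j|\le2K\le e^{t^2}$.
\item Every $H(\theta)$ with $\|\theta\|\le R_3$ contains at most $C(\lambda+d\log K)\le Cdt^2$ points of $\Pi_j$. This is the Vapnik--Chervonenkis relative deviation bound for half-spaces.
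\item Any $Cdt^2$ points of $\Pi_j$ satisfy $\sum zz\T\preceq Ct^4I$. This follows by a union bound, since a standard Gaussian $d\times k$ matrix has norm above $\sqrt d+\sqrt k+u$ with probability at most $e^{-u^2/2}$.
\end{itemize}
On this event, $0\preceq\nabla^2u_j\preceq Ct^4I$ on the ball of radius $R_3$. As $u_j$ vanishes near $0$, also $\|\nabla u_j\|\le Ct^4\sqrt d$ and $u_j\le Ct^4d$ on that ball.

Let $\chi\in[0,1]$ be a smooth radial cutoff, equal to one inside radius $R_2$ and zero outside radius $R_3$, with $\|\nabla\chi\|\le Ct^2/\sqrt d$ and $\|\nabla^2\chi\|\le Ct^4/d$. The cutoff adds at most $Ct^8$ to the Hessian norm of $\chi u_j$, and only between these radii. There, the convex function $W=C't^{10}\psi(\|\theta\|-R_1)$ has Hessian at least $C't^8I/4$. For large $C'$, the function $h_j=\chi u_j+W$ is therefore convex and $Ct^{10}$-smooth.

Assign $\lfloor n/m\rfloor$ indices to each type $j$, and for these set
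\[
f_i=\frac{\|\theta\|^2}{2n}+\frac{4st^2}{\lfloor n/m\rfloor}h_j.
\]
For the remaining indices set $f_i=\|\theta\|^2/(2n)$. On the event above, (\ref{eq:par}) shows that Assumption~\ref{as} holds with $\mu=1$, $L=\kappa/n$ and minimizer $0$.

\paragraph{Step 2: typical points.}
Put $\varphi_\theta(z)=4s\chi(\theta)\psi(t(\ip{z,\theta}-t))$. With $\gamma=\N(0,I)$,
\[
d\pi=Z^{-1}\exp\Big(-4smt^2W-\sum_j\sum_{z\in\Pi_j}\varphi_\theta(z)\Big)d\gamma.
\]
Reweight the joint law of the walls and $\theta\sim\pi$ by $Z/\E Z$. In this planted model, $\theta$ has the rotation-invariant law
\[
d\bar\pi=(\E Z)^{-1}\exp\Big(-4smt^2W-m\int(1-e^{-\varphi_\theta})d\nu\Big)d\gamma.
\]
Given $\theta$, the $\Pi_j$ are independent Poisson processes with intensity $e^{-\varphi_\theta}\nu$. By (\ref{eq:par}) and (\ref{eq:cap}), $m\int\varphi_\theta\,d\nu\le Cd/t^5$. The shell $\mathcal S=\{R_{-1}\le\|\theta\|\le R_1\}$ has $\gamma(\mathcal S^c)\le2e^{-cd/t^4}$, and $W$ vanishes on it. Hence $\E Z\ge\frac12e^{-Cd/t^5}$ and $\bar\pi(\mathcal S)=1-o(1)$.

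For independent $\theta,y\sim\bar\pi$,
\[
\frac{\E Z^2}{(\E Z)^2}=\E\exp\Big(m\int(1-e^{-\varphi_\theta})(1-e^{-\varphi_y})d\nu\Big).
\]
The exponent is always at most $Cd/t^5$, and it vanishes if either point lies outside radius $R_3$. By (\ref{eq:overlap}) it is $o(1)$ unless the cosine of the angle between $\theta$ and $y$ exceeds $1/2$, which has probability at most $e^{-d/8}$. So the ratio is $1+o(1)$, and the planted and original models are at total variation distance $o(1)$.

Define
\[
\mathcal T=\{\theta\in\mathcal S:\ |\Pi_j\cap H^+(\theta)|\le(1-\epsilon/4)\lambda(\theta)\text{ for all }j\}.
\]
For $\theta\in\mathcal S$ we have $\lambda\le\lambda(\theta)\le C\lambda$, and $\varphi_\theta\ge s$ on $H^+(\theta)$. So each planted count is Poisson with mean at most $e^{-s}\lambda(\theta)$. If $\kappa\le d$, some count exceeds its threshold with probability at most $me^{-cs^2\lambda}=o(1)$. If $\kappa>d$, some count is nonzero with probability at most $Cte^{-t}=o(1)$. Therefore, in the original model,
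\begin{equation}\label{eq:typ}
\E\pi(\mathcal T)=1-o(1).
\end{equation}

\paragraph{Step 3: typical outputs need nearby queries.}
Run the sampler on the random instance, stopping it after $T$ queries if the instance violates Assumption~\ref{as}. Strengthen the oracle so that a query of type $j$ at $y$ reveals $\Pi_j\cap H(y)$ when $\|y\|\le R_3$. Other queries reveal nothing about the walls. This information determines the true answers. By induction on the queries, given the transcript, the $\Pi_j$ restricted to their unexplored regions are independent Poisson processes with intensity $\nu$.

Call $\theta$ \emph{covered} if at least $m/2$ types were queried within distance $\rho$ of it, and let $\mathcal C$ be the covered set. Fix the transcript and a point $\theta\in\mathcal S\setminus\mathcal C$. There is a set $\mathcal J$ of at least $m/2$ types with no query within distance $\rho$ of $\theta$. By the parallelogram law and (\ref{eq:overlap}), for each of these types the explored part of $H^+(\theta)$ has measure at most $T\lambda e^{-\Lambda^2/10}\le\epsilon\lambda(\theta)/8$.

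The total count over $\mathcal J$ thus dominates a Poisson variable with mean $(1-\epsilon/8)|\mathcal J|\lambda(\theta)$. So $\theta\in\mathcal T$ has conditional probability at most $e^{-c\epsilon^2m\lambda}=o(1)$. Integrating against $\hat\pi$ gives
\begin{equation}\label{eq:uncov}
\E\hat\pi(\mathcal T\setminus\mathcal C)=o(1).
\end{equation}

\paragraph{Step 4: the test function.}
By (\ref{eq:typ}), (\ref{eq:uncov}) and the concentration of $Z$, we can fix an instance satisfying Assumption~\ref{as} with $\pi(\mathcal T)\ge0.9$, $Z\ge\E Z/2$ and $\E\hat\pi(\mathcal T\setminus\mathcal C)\le0.1$. The last expectation, and those below, are over the sampler's randomness.

Suppose first that $\E\hat\pi(\mathcal T)\le0.7$. Then $1_{\mathcal T}$ has bias at least $0.2$. A smooth $[0,1]$-valued approximation in $L^1(\pi+\E\hat\pi)$ has bias at least $0.1$, and hence MSE at least $0.01$.

Otherwise $\E\hat\pi(\mathcal C)\ge0.6$. Covered points at mutual distances greater than $2\rho$ use disjoint sets of at least $m/2$ queries. Thus $\mathcal C$ splits into at most $2T/m$ cells of diameter at most $4\rho$. For the kernel $k(\theta,y)=e^{-\|\theta-y\|^2/(2\rho^2)}$, Cauchy--Schwarz over the cells gives
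\[
\iint k\,d\hat\pi\,d\hat\pi\ge e^{-8}\,\hat\pi(\mathcal C)^2\,\frac m{2T}.
\]
Since $\pi\le\gamma/Z\le e^{d/10}\gamma$, every ball of radius $\sqrt d/10$ has $\pi$-measure at most $e^{-d}$. Hence
\[
\sup_y\int k(y,\cdot)\,d\pi\le e^{-d}+e^{-\Lambda^2/200}=o(1/T).
\]

Finally, let $\phi(\theta)=\cos(\ip{v,\theta}+a)$ with $v\sim\N(0,\rho^{-2}I)$ and an independent uniform phase $a$. Then $\E_\phi[\phi(\theta)\phi(y)]=k(\theta,y)/2$, and
\[
\E_\phi\E(\hat\phi-\bar\phi)^2=\frac12\E\iint k\,d(\hat\pi-\pi)\,d(\hat\pi-\pi)\ge\frac{cm}T.
\]
Some fixed choice of $(v,a)$ attains this bound. \qed

\end{document}
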